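# Dimension-free Loss representations of dreaming Hopfield networks, and their limits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hebbian learning; dreaming Hopfield model; Loss functions; discrepancy; orthogonal matrices

## Abstract

The Cost function of the dreaming Hopfield model can be written as a Loss function whose targets are decorrelated archetypes. This reading is faithful only if the targets keep the signs of the archetypes. For random archetypes at any load $0<\alpha<1$, we show that the decorrelation in use reverses a positive fraction of the signs after any sleeping time $t>0$.

The network, however, determines its targets only up to a rotation. Take any binary archetypes on which the dreaming kernel has condition number at most $1+\varepsilon$, with $\varepsilon$ small. We prove that a rotation and a rescaling bring every entry of every target within $O(\sqrt{\varepsilon\log(R/\varepsilon)})$ of the archetype, where $R$ is the top eigenvalue of the correlation matrix divided by the load. The number of neurons does not appear. The exponent $1/2$ is optimal, and the dependence on $R$ cannot be dropped.

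For random archetypes this restores a faithful representation at all sleeping times if the load is small enough or large enough, and at all loads if sleep is short enough. For $t>0$ and sufficiently small load, we prove that the least possible error has exact order $\frac{t}{1+t}\sqrt{\alpha\log(1/\alpha)}$.

## 1. Introduction

When an associative memory lowers its energy, is it also lowering its error on the patterns it was meant to learn? Agliari et al. (2024) address this question for their "Learning and Dreaming" network, which combines off-line sleep (Fachechi, Agliari, & Barra, 2019) with supervised Hebbian learning (Alemanno et al., 2023). One of their two main conclusions is that its Cost function is a Loss function. They decorrelate the archetypes with the square root of the dreaming kernel and use the results as targets. The optimal configurations are unchanged provided that the decorrelation preserves every sign, which they assert.

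Here we ask how far this correspondence can be taken. As formulated, it fails at every load in $(0,1)$: decorrelation adds an asymptotically Gaussian error to each pixel, and the tails reverse signs (Proposition 2). Rotating the targets among themselves leaves every synapse unchanged, so one may try to remove the tails in this way. For $K$ archetypes and $N$ neurons, this means meeting $KN$ constraints with an exactly orthogonal $K\times K$ matrix.

Our first result does so for arbitrary data on which the kernel is well conditioned, with no factor $\sqrt{\log N}$ (Theorem 1). Two examples show the limits of this bound (Proposition 1).

Our second result gives matching upper and lower bounds, over all rotations, for random archetypes at small load (Theorem 2).

Other work on dreaming concerns spectra, bounded synapses and multidirectional memories (Agliari, Luongo, & Fachechi, 2024; Marinari, Rossi, & Zamponi, 2026; Barra et al., 2026), and we know of none that treats this question. At infinite sleeping time the decorrelation is Löwdin's (1950) orthogonalization. It is optimal in unitarily invariant norms (Fan & Hoffman, 1955), but these give little control of single entries. The closest published results we know concern sign patterns of matrices with orthogonal rows (Curtis & Shader, 2020). Brennan et al. (2023) realize random sign patterns when $N$ is at least of order $K^2$. We allow $K$ proportional to $N$, prescribe the row space, and keep every entry close to $\pm1$.

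The removal of $\sqrt{\log N}$ is in the spirit of Spencer (1985) and Gluskin (1989), with the orthogonal group replacing the discrete cube. Iterated truncation at decreasing scales is used for single vectors by Lyubarskii and Vershynin (2010).

Section 2 defines the problem, Section 3 states the results, and Section 4 proves the two theorems through a rounding theorem for orthogonal matrices. Appendix A contains the remaining proofs.

## 2. The dreaming network and its Loss representations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator norm, the Frobenius norm and the largest absolute entry. Euclidean length is $|\cdot|$. The symbol $\lesssim$ hides absolute constants, and "w.h.p." means with probability tending to one as $N\to\infty$.

The synthetic dataset of Agliari et al. (2024) starts from a uniformly random matrix $\xi\in\{\pm1\}^{K\times N}$, whose rows are the archetypes. Each archetype has $M$ examples, in which pixels are flipped independently with probability $(1-r)/2$. Let $\hat\xi$ collect the class means, and put
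$$\Xi=\hat\xi/\sqrt\Gamma,\qquad \Gamma=r^2+(1-r^2)/M .$$
Thus $\Xi=\xi$ when $r=1$. For structured datasets, $\Xi$ may be any nonzero real $K\times N$ matrix.

**Definition 1.** At sleeping time $t$, the correlation matrix, kernel, couplings and Cost function are
$$C=\frac{\Xi\Xi^\top}{N},\qquad F=\frac{1+t}{1+tC},\qquad J=\Xi^\top F\,\Xi,\qquad \mathcal E(\sigma)=-\frac{\sigma^\top J\sigma}{2N}.$$
For $t=\infty$, $F$ is the pseudo-inverse of $C$. We set $\tau=t/(1+t)\in[0,1]$ and $W=C-I$, so that $F=(I+\tau W)^{-1}$ whenever this inverse exists.

A *factorization* is a $K\times N$ matrix $U$ with $U^\top U=J$. Its rows $u^\mu$ define the losses $\mathcal L^\mu_\pm=|u^\mu\pm\sigma|^2/(2N)$. Expanding the squares gives, for $\sigma\in\{\pm1\}^N$,
$$\mathcal E(\sigma)=\text{const}+\frac N2\sum_{\mu=1}^K\mathcal L^\mu_+\mathcal L^\mu_- .\tag{1}$$
Equation (17) of Agliari et al. (2024) is the case $U=F^{1/2}\xi$. The factorizations are exactly the matrices $OF^{1/2}\Xi$ with $O$ orthogonal.

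**Definition 2.** A factorization is *faithful* if $\operatorname{sign}U=\operatorname{sign}\Xi$. The *distortion* is
$$D_t(\Xi)=\inf\{\|U-\Xi\|_{\max}:\ U\in\mathbb R^{K\times N},\ U^\top U=sJ\text{ for some }s>0\}.$$

**Remark 1.** For $\Xi=\xi$, faithfulness says precisely that $\xi^\mu$ is the unique minimizer of $\mathcal L^\mu_-$ for every $\mu$. A faithful factorization exists whenever $D_t(\Xi)<\min_{\mu,i}|\Xi_{\mu i}|$.

## 3. Results for structured and random datasets

### 3.1. Structured datasets

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest nonzero eigenvalues of $C$. Let $b\sqrt K$ be the largest length of a column of $\Xi$, so that $b=1$ for binary data. Put
$$\kappa_t=\frac{1+t\lambda_+}{1+t\lambda_-},\qquad \kappa_\infty=\frac{\lambda_+}{\lambda_-},\qquad R=\frac{\lambda_+N}{b^2K}\ge1 .$$

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $K$, $N$, $\Xi$ and $t\in[0,\infty]$, if $\kappa_t\le1+\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, then*
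$$D_t(\Xi)\lesssim b\sqrt{\varepsilon\log(R/\varepsilon)} .$$

For example, take $K=N$ and $t=\infty$. Every square sign matrix with condition number $1+\varepsilon$, for small $\varepsilon$, lies entrywise within $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ of a multiple of an orthogonal matrix.

Neither the square root nor the dependence on $R$ can be removed.

**Proposition 1.** *(a) For infinitely many $N$ there is $\xi\in\{\pm1\}^{N\times N}$ such that, as $N\to\infty$, we have $\varepsilon:=\kappa_\infty-1\to0$, $R\to1$ and*
$$D_\infty(\xi)\ge(1-o(1))\sqrt{\varepsilon/2}.$$

*(b) For every $t\in(0,\infty]$ and $\varepsilon>0$ there are binary archetypes with $\|C-I\|\le\varepsilon$ that have no faithful factorization.*

### 3.2. Random datasets

Here $K=\lfloor\alpha N\rfloor$, and $\alpha,t,r,M$ stay fixed as $N\to\infty$. We begin with the unrotated targets.

**Proposition 2.** *Let $\Xi=\xi$ be uniformly random, $0<\alpha<1$ and $t\in(0,\infty]$. The empirical distribution of the $KN$ numbers $\xi_{\mu i}(F^{1/2}\xi)_{\mu i}$ converges in probability to a Gaussian law of positive variance. In particular, the fraction of reversed signs tends to a positive constant.*

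Theorem 1 repairs this, also for finite datasets. For odd $M$, the matrix $\operatorname{sign}\Xi$ is the pixelwise majority vote of the examples.

**Corollary 1.** *For every odd $M$ there are $\alpha_M,t_M>0$ with the following property. For every $r\in(0,1]$, the synthetic dataset has a faithful factorization w.h.p. if $\alpha\le\alpha_M$, or $\alpha\ge1/\alpha_M$, or $t\le t_M$.*

At small load and long sleep, Theorem 1 bounds the distortion by a multiple of $\alpha^{1/4}\sqrt{\log(1/\alpha)}$. Random archetypes do better, and we can say exactly how much.

**Theorem 2.** *There is an absolute constant $\alpha_0>0$ such that, for uniformly random $\xi$, $t\in(0,\infty]$ and $0<\alpha\le\alpha_0\tau$, w.h.p.*
$$\tau\sqrt{\alpha\log(1/\alpha)}\ \lesssim\ D_t(\xi)\ \lesssim\ \tau\sqrt{\alpha\log(1/\alpha)} .$$

## 4. Analytical results

A random matrix $Z$ is *$\varsigma$-subgaussian* if $\mathbb Ee^{\langle A,Z\rangle}\le e^{\varsigma^2\|A\|_F^2/2}$ for all $A$. A centered $\varsigma$-Lipschitz image of a standard Gaussian vector has this property. We use standard concentration and Poincaré inequalities, symmetrization and contraction (Boucheron, Lugosi, & Massart, 2013), together with four published results.

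**(T1)** (Caffarelli, 2000.) A probability density proportional to $e^{-|x|^2/2-V(x)}$, with $V$ convex and possibly infinite, is the image of the standard Gaussian under a Lipschitz gradient map $T$ satisfying $0\preceq DT\preceq I$ almost everywhere.

**(T2)** (Talagrand, 1987; see Vershynin, 2018, §8.6.) If $Z$ is $\varsigma$-subgaussian and $G$ has independent standard Gaussian entries, then $\mathbb E\mathcal N(Z)\lesssim\varsigma\,\mathbb E\mathcal N(G)$ for every seminorm $\mathcal N$.

**(T3)** (Bai & Yin, 1993; Bloemendal et al., 2014.) Let $\Xi$ have i.i.d. bounded centered entries of variance one, with $K/N\to\alpha$. In probability, $\lambda_+\to(1+\sqrt\alpha)^2$ and $\lambda_-\ge(1-\sqrt\alpha)^2-o(1)$. If $\alpha<1$ and $h$ is analytic near the support of the Marchenko–Pastur law $\rho_\alpha$, then also
$$\Big\|h(C)-I\!\int h\,d\rho_\alpha\Big\|_{\max}\to0 .$$

**(T4)** (Litvak et al., 2005.) There is an absolute $c_1>0$ such that, for sufficiently small fixed $\alpha$, w.h.p. the convex hull of the columns of $\xi$ and their negatives contains
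$$c_1\{x\in\mathbb R^K:\ \|x\|_\infty\le1,\ |x|\le\sqrt{\log(1/\alpha)}\}.$$

### 4.1. Rounding to an orthogonal matrix

Call a matrix $X$ *$R$-bounded*, where $R\ge1$, if its columns $X_i$ have length at most one and $\|X\|^2\le R$.

**Theorem 3.** *Let $X\in\mathbb R^{K\times N}$ be $R$-bounded. Let $Y\in\mathbb R^{K\times K}$ have all its singular values in $[1-\varepsilon,1+\varepsilon]$, with $0<\varepsilon\le\varepsilon_0$. Then there are an orthogonal $O$ and a number $\gamma\in[1-6\varepsilon,1]$ such that*
$$\|(O-\gamma Y)X\|_{\max}\lesssim\sqrt{\varepsilon\log(R/\varepsilon)/K}.$$

The mean of a random rotation is a contraction, so the non-orthogonal part of $Y$ can be exchanged for centered noise. The next lemma splits such noise into a part without large entries and a remainder of small operator norm. The remainder is then treated in the same way.

For an $R$-bounded $X\in\mathbb R^{n\times N}$, integers $k,n\le K$ and $\eta\in(0,1]$, define a seminorm on $k\times n$ matrices by
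$$\mathcal N_X(Z)=\inf_{Z=Z'+Z''}\left\{\frac{\|Z'X\|_{\max}}{\sqrt{\log(2R/\eta)}}+\frac{\|Z''\|}{\eta\sqrt K}\right\}.\tag{2}$$

**Lemma 1.** *If $Z$ is $\varsigma$-subgaussian, then $\mathbb E\mathcal N_X(Z)\lesssim\varsigma$.*

The proof is in Appendix A.1.

**Proof of Theorem 3.** If $K<64$, take $\gamma=1$ and let $O$ be the polar factor of $Y$. The error is then at most $\varepsilon$, which suffices.

Let $K\ge64$. We claim that there is a matrix $Z'$ with
$$\|Z'X\|_{\max}\lesssim\sqrt{\varepsilon\log(R/\varepsilon)/K}\tag{3}$$
such that $Y'=(1-3\varepsilon)Y+Z'$ has all its singular values in $[1-\varepsilon/2,1+\varepsilon/2]$.

Write $(1-3\varepsilon)Y=O_1(I-S)O_2$, with $O_1,O_2$ orthogonal and $S$ diagonal with entries in $[2\varepsilon,4\varepsilon]$. Let $G$ be antisymmetric with independent standard Gaussians above the diagonal, and put
$$\Omega=\sqrt{2/\operatorname{tr}S}\;S^{1/2}GS^{1/2}.$$
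Then $e^\Omega$ is orthogonal, and
$$\tfrac12\mathbb E\Omega^2=-S+S^2/\operatorname{tr}S,\qquad \|\Omega\|\le4\sqrt{\varepsilon/K}\,\|G\| .$$
Odd moments of $\Omega$ vanish, and $\mathbb E\|G\|^4\lesssim K^2$. For small $\varepsilon_0$, Taylor's formula therefore gives
$$\|\mathbb Ee^\Omega-(I-S)\|\le\frac{8\varepsilon}K+\frac{\mathbb E\|\Omega\|^4}{24}\le\frac\varepsilon4 .\tag{4}$$

By Duhamel's formula, the exponential is 1-Lipschitz in Frobenius norm on antisymmetric matrices. Hence
$$Z=O_1(e^\Omega-\mathbb Ee^\Omega)O_2$$
is $\sqrt{32\varepsilon/K}$-subgaussian. Apply Lemma 1 with $\eta=c\sqrt\varepsilon$. Some realization of $Z$ splits as $Z'+Z''$, where $Z'$ satisfies (3) and $\|Z''\|\lesssim c\varepsilon$. Choose the absolute constant $c$ so that $\|Z''\|\le\varepsilon/4$. Now
$$Y'=O_1e^\Omega O_2-Z''+O_1(I-S-\mathbb Ee^\Omega)O_2 .$$
By (4), this is within $\varepsilon/2$ of an orthogonal matrix, which proves the claim.

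Apply the claim successively with $\varepsilon_j=2^{-j}\varepsilon$, for $j\ge0$. After $n$ steps we have a matrix $Y_n$ and a number $\gamma_n=\prod_{j<n}(1-3\varepsilon_j)\ge1-6\varepsilon$ with
$$\|(Y_n-\gamma_nY)X\|_{\max}\lesssim\sum_{j\ge0}\sqrt{\varepsilon_j\log(R/\varepsilon_j)/K}\lesssim\sqrt{\varepsilon\log(R/\varepsilon)/K}.$$
The singular values of $Y_n$ tend to one, so any limit point of $(Y_n,\gamma_n)$ gives $(O,\gamma)$. □

We take $\varepsilon_0\le1/12$, so that $\gamma\ge1/2$.

**Proof of Theorem 1.** Let $Y$ equal $\big((1+tC)/(1+t\lambda_+)\big)^{1/2}$ on the range of $\Xi$, read as $(C/\lambda_+)^{1/2}$ if $t=\infty$. Let it be the identity on the orthogonal complement. Its singular values lie in $[\kappa_t^{-1/2},1]\subset[1-\varepsilon,1]$, and $X=Y^{-1}\Xi/(2b\sqrt K)$ is $R$-bounded.

Take $O,\gamma$ from Theorem 3 and set $U=\gamma^{-1}OY^{-1}\Xi$. Then $U^\top U$ is a positive multiple of $J$, and
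$$U-\Xi=2b\sqrt K\,\gamma^{-1}(O-\gamma Y)X .\qquad\square$$

**Proof of Corollary 1.** The entries of $\Xi$ are i.i.d., bounded and centered, with variance one and modulus at least $1/M$. Hoeffding's inequality and (T3) give, in probability, $b\to1$, $R\to(1+\alpha^{-1/2})^2$ and
$$\kappa_t-1\le\min\left\{\frac{4\sqrt\alpha}{(1-\sqrt\alpha)^2},\ 4t\sqrt\alpha\right\}+o(1).$$
The resulting bound in Theorem 1 tends to zero, uniformly in $t$, as $\alpha\to0$ or $\alpha\to\infty$. On compact intervals of positive $\alpha$ it tends to zero uniformly as $t\to0$. Choose $\alpha_M$, and then $t_M$, to make it smaller than $1/(2M)$, and use Remark 1. □

### 4.2. The optimal distortion at small load

**Proof of Theorem 2.** Put $L=\log(1/\alpha)$. By (T3), w.h.p.
$$\|W\|\le3\sqrt\alpha\le\tfrac12,\qquad \operatorname{tr}W^2\ge\tfrac12\alpha K,\qquad \|W\|_{\max}=o(1).\tag{5}$$
On this event $\frac23I\preceq F\preceq2I$ and $\|\xi\|\le2\sqrt N$. The diagonal of $W$ is zero.

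*Upper bound.* We first flatten the leading term of $F^{1/2}-I$. Use (2) with $R=5/\alpha$ and $\eta=\alpha^2$. For a set $P$ of rows, let $Z_P=\xi_P\xi_{P^c}^\top/N$, and let $\mathcal N_P$ be the seminorm associated with $\xi_{P^c}/\sqrt K$. After padding with zeros, $W$ is four times the average of $Z_P$ over all $P$. Therefore
$$\mathcal N_{\xi/\sqrt K}(W)\le4\cdot2^{-K}\sum_P\mathcal N_P(Z_P).\tag{6}$$

Condition on $\xi_{P^c}$, on the event $E_P=\{\|\xi_{P^c}\|\le2\sqrt N\}$. Then $Z_P$ is $2N^{-1/2}$-subgaussian. By Lemma 1, the conditional mean of $\mathcal N_P(Z_P)$ is at most $c_2N^{-1/2}$, with $c_2$ absolute.

As a function of $\xi_P$, the quantity $\mathcal N_P(Z_P)$ is convex and $2/(\eta\sqrt{KN})$-Lipschitz. The convex Poincaré inequality gives
$$\mathbb E\Big[\big(\mathcal N_P(Z_P)-c_2N^{-1/2}\big)_+\mathbf 1_{E_P}\Big]\lesssim\frac1{\eta\sqrt{KN}}=o(N^{-1/2}).$$
All the events $E_P$ hold under (5). Averaging over $P$ and using Markov's inequality, we find that (6) is $\lesssim N^{-1/2}$ w.h.p. Thus $W=W'+W''$ with
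$$\|W'\xi\|_{\max}\lesssim\sqrt{\alpha L},\qquad \|W''\|\lesssim\alpha^2\le\tau\alpha .$$

Set $A=I-\tau W'/2$. Then $\|A\xi-\xi\|_{\max}\lesssim\tau\sqrt{\alpha L}$. Since $\|F^{1/2}-I+\tau W/2\|\lesssim\tau^2\alpha$, the matrix $Y=AF^{-1/2}$ satisfies
$$\|Y-I\|\le\varepsilon:=c_3\tau^2\alpha$$
for an absolute $c_3\ge1$.

Apply Theorem 3 with $X=F^{1/2}\xi/\sqrt{2K}$, and put $U=\gamma^{-1}OF^{1/2}\xi$. Then $U^\top U=\gamma^{-2}J$. Since $\tau\ge\alpha$,
$$\|U-A\xi\|_{\max}\lesssim\sqrt{\varepsilon\log(R/\varepsilon)}\lesssim\tau\sqrt{\alpha L}.$$
The triangle inequality gives the upper bound.

*Lower bound.* Assume (5) and the inclusion in (T4). Let $U^\top U=sJ$ and $d=\|U-\xi\|_{\max}$. We may assume $d\le1/4$, because $\tau\sqrt{\alpha L}\le1$.

The rows of $U$ lie in the row space of $\xi$, which has dimension $K$. Hence
$$U=(I+B)\xi,\qquad (I+B)^\top(I+B)=sF .\tag{7}$$
Each row $B_\mu$ satisfies $\|B_\mu\xi\|_\infty\le d$. Since $C\succeq I/2$, this gives $|B_\mu|^2\le2d^2$. Taking traces in (7), we get $2sK\ge(1-\sqrt2/4)^2K$, so $s\ge1/5$.

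Now pair (7) with $W$. Since $\operatorname{tr}W=0$ and $F=I-\tau WF$,
$$\big|2\langle W,B\rangle+\langle W,B^\top B\rangle\big|=s\tau\operatorname{tr}(W^2F)\ge\tau\alpha K/15 .$$
The second term on the left has modulus at most $\|W\|\,\|B\|_F^2\le6\sqrt\alpha\,d^2K$.

For the first term, (5) shows that $\sqrt L\,W_\mu/(3\sqrt\alpha)$ has length at most $\sqrt L$ and, for large $N$, entries of modulus at most one. By (T4),
$$|\langle W_\mu,B_\mu\rangle|\le3c_1^{-1}d\sqrt{\alpha/L}.$$
Summing over $\mu$ and combining the estimates yields
$$\frac{\tau\sqrt\alpha}{15}\le\frac{6d}{c_1\sqrt L}+6d^2 .$$
So either $d\gtrsim\tau\sqrt{\alpha L}$, or $d^2\gtrsim\tau\sqrt\alpha\ge\tau^2\alpha L$. Both cases give the lower bound. □

## 5. Conclusions

*On Cost and Loss functions.* Identity (1) holds for every factorization, but its losses are minimized at the archetypes only for faithful ones. For random archetypes at loads in $(0,1)$, the symmetric choice is unfaithful after any positive sleep. A suitable rotation is faithful in the regimes of Corollary 1, while some nearly orthogonal archetypes admit no faithful choice. These facts do not affect the phase diagrams or dataset savings of Agliari et al. (2024), which depend only on $J$.

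*On what sleep changes.* In the regime of Theorem 2, w.h.p. the couplings after sleep are exactly Hebbian couplings of reweighted archetypes:
$$J_{ij}\propto\sum_\mu(w_i^\mu\xi_i^\mu)(w_j^\mu\xi_j^\mu),\qquad |w_i^\mu-1|\lesssim\tau\sqrt{\alpha\log(1/\alpha)} .$$
No reweighting of smaller order reproduces them.

As for outlooks, we have not computed the absolute constants. We also leave open whether random archetypes have a faithful factorization at intermediate load after a long sleep, and whether the factor $\sqrt{\log(1/\varepsilon)}$ in Theorem 1 is needed when $R$ is bounded.

## Appendix A. Supplementary proofs

### A.1. Proof of Lemma 1

We need a norm estimate, whose proof follows the sparse-vector and decoupling method of Adamczak et al. (2010).

**Lemma 2.** *Let $Q$ have independent centered rows $x_1,\dots,x_k\in\mathbb R^n$, with $k,n\le K$. Suppose that each row is a 1-Lipschitz image of a standard Gaussian vector and has covariance at most $\theta^2I$, where $0<\theta\le1$. Then*
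$$\mathbb E\|Q\|\lesssim\theta^{1/4}\sqrt K+\sqrt{\log(eK)} .$$

**Proof.** Let $m=\lceil\theta K\rceil$. Let $\Sigma$ be the set of vectors in the unit ball of $\mathbb R^k$ with at most $m$ nonzero entries, and put $a=\max_{v\in\Sigma}|Q^\top v|$. Separating the $m$ largest coordinates of a unit vector gives
$$\|Q\|\le a+m^{-1/2}\sup_{|w|=1}\sum_\mu|\langle x_\mu,w\rangle| .$$
By symmetrization and contraction, the supremum has mean at most
$$K\theta+2\,\mathbb E\Big|\sum_\mu\pm x_\mu\Big|\le3K\theta,$$
where the signs are independent and uniform. The second term therefore contributes at most $3\sqrt{\theta K}$.

To bound $a$, let $P$ be a uniformly random set of rows. For $v\in\Sigma$,
$$|Q^\top v|^2\le\max_\mu|x_\mu|^2+4\,\mathbb E_P\langle Q^\top v_P,Q^\top v_{P^c}\rangle .$$
Gaussian concentration gives $\mathbb E\max_\mu|x_\mu|^2\lesssim\theta^2K+\log(eK)$.

Fix $P$ and the rows outside it. For $v,v'\in\Sigma$ supported in $P$ and $P^c$ respectively, $\langle Q^\top v,Q^\top v'\rangle$ is subgaussian with constant $|Q^\top v'|\le a$. Taking $1/4$-nets on each pair of supports bounds the supremum of this bilinear form by twice a maximum over at most $(9eK/m)^{2m}$ pairs. Hence
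$$(\mathbb Ea)^2\le\mathbb Ea^2\lesssim\theta^2K+\log(eK)+\sqrt{m\log(eK/m)}\;\mathbb Ea .$$
Since $m\log(eK/m)\le2\sqrt\theta K+\log(eK)$, solving this quadratic inequality proves the lemma. □

**Proof of Lemma 1.** By (T2), it suffices to show that $\mathbb E\mathcal N_X(G)\lesssim1$ for a standard Gaussian $k\times n$ matrix $G$.

*Case $\eta<K^{-1/4}$.* For $u\ge\sqrt2$ and $0<|X_i|\le1$ we have $e^{-u^2/(2|X_i|^2)}\le|X_i|^2e^{-u^2/2}$. Also $\sum_i|X_i|^2\le KR$. A union bound gives
$$\mathbb P(\|GX\|_{\max}>u)\le2K^2Re^{-u^2/2}.$$
Thus $\mathbb E\|GX\|_{\max}\lesssim\sqrt{\log(2R/\eta)}$, and we take $Z''=0$ in (2).

*Case $\eta\ge K^{-1/4}$.* We confine a Gaussian vector to the slabs defined by $X$, using the classical $\cos^2$ profile of minimal Fisher information. (For another use of Fisher information in discrepancy, see Smirnov and Vershynin, preprint.)

Put $\theta=\eta^4$ and $\ell=\sqrt{2\log(8R/\theta^2)}$. Define
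$$h(s)=\cos^2\big((|s|-\ell)_+\big)\quad\text{for }|s|<\ell+\pi/2,$$
and $h(s)=0$ otherwise. The function $h$ has a Lipschitz derivative, and $\psi=-\log h$ is convex. Where $h>0$, we have $h\psi''=2\cdot\mathbf 1_{|s|>\ell}$ almost everywhere. Consider the symmetric probability density
$$p(x)=e^{-\Phi(x)}\propto e^{-|x|^2/2}\prod_ih(\langle x,X_i\rangle).$$

Let $p_i$ be the probability density obtained by omitting the $i$th factor. By (T1), symmetry and Gaussian concentration,
$$q_i:=\mathbb P_{p_i}\big(|\langle x,X_i\rangle|>\ell\big)\le2e^{-\ell^2/2}=\frac{\theta^2}{4R}.$$
Evaluating $h$ and $\psi''$ at $\langle x,X_i\rangle$, we get
$$\mathbb E_p\psi''=\frac{\mathbb E_{p_i}[h\psi'']}{\mathbb E_{p_i}h}\le\frac{2q_i}{1-q_i}\le\frac{\theta^2}R .$$
For every unit vector $w$ it follows that
$$\mathbb E_p\,\partial_w^2\Phi\le1+\frac{\theta^2}R\sum_i\langle w,X_i\rangle^2\le1+\theta^2 .$$

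The density $p$ has a Lipschitz gradient and Gaussian decay. Integration by parts gives
$$\mathbb E_p(\partial_w\Phi)^2=\mathbb E_p\,\partial_w^2\Phi,\qquad \mathbb E_p\big[\langle w,x\rangle\,\partial_w\Phi\big]=1 .$$
By Cauchy–Schwarz,
$$\operatorname{Var}_p\langle w,x\rangle\ge(1+\theta^2)^{-1}\ge1-\theta^2 .\tag{8}$$

Let $T$ be the map from (T1) that sends a standard Gaussian vector $g$ to the law $p$. Then $g-T(g)$ is centered and 1-Lipschitz in $g$. Since $0\preceq DT\preceq I$, we have $|(I-DT)w|^2\le1-|DT\,w|^2$. Two applications of the Gaussian Poincaré inequality, followed by (8), give
$$\operatorname{Var}\langle w,g-T(g)\rangle\le1-\mathbb E|DT\,w|^2\le1-\operatorname{Var}\langle w,T(g)\rangle\le\theta^2 .$$

Apply $T$ to each row of $G$ to obtain $G'$. Almost surely,
$$\|G'X\|_{\max}\le\ell+\pi/2\lesssim\sqrt{\log(2R/\eta)} .$$
Lemma 2 gives
$$\mathbb E\|G-G'\|\lesssim\eta\sqrt K+\sqrt{\log(eK)}\lesssim\eta\sqrt K,$$
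where the last step uses $\eta\sqrt K\ge K^{1/4}$. □

### A.2. Proof of Proposition 1

For infinitely many $K$ there is a symmetric matrix $H$ with zero diagonal, other entries $\pm1$, and $H^2=(K-1)I$ (Paley, 1933).

(a) Take $N=K$ and $\xi=H+I$. Its eigenvalues are $1\pm\sqrt{N-1}$, so $\varepsilon\sim4/\sqrt N$, $R\to1$ and $J=NI$.

Suppose that $U^\top U$ is a multiple of $I$. Put $d=\|U-\xi\|_{\max}$ and $V=U-H$. Since $\operatorname{tr}H=0$,
$$0=\operatorname{tr}(HU^\top U)=2(N-1)\operatorname{tr}V+\operatorname{tr}(HV^\top V).$$
We have $\operatorname{tr}V\ge N(1-d)$ and $\|V\|_F\le\sqrt N+Nd$. Therefore
$$2\sqrt{N-1}\,(1-d)\le(1+\sqrt N\,d)^2 .$$
This gives $d\ge(\sqrt2-o(1))N^{-1/4}=(1-o(1))\sqrt{\varepsilon/2}$.

(b) Fix $0<a<\min(\varepsilon,1/2)$, and set $\omega=\frac2\pi\arcsin(a/\sqrt K)$. Choose $K$ so large that $\tau\omega(K-1)>4$. Draw the columns of $\xi$ independently as the signs of a Gaussian vector with covariance $I+aH/\sqrt K$.

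Let $N\to\infty$ with $K$ fixed. Almost surely, every vector of $\{\pm1\}^K$ eventually occurs as a column. Also $W\to\omega H$, whose norm is less than $a$. The limiting kernel $F_*=(I+\tau\omega H)^{-1}$ satisfies
$$|\operatorname{tr}(HF_*)|=\tau\omega(K-1)\operatorname{tr}F_*>4\operatorname{tr}F_* .$$
So for some finite $N$ and some realization, all sign vectors occur, $\|W\|\le a$, and
$$\sum_{\mu,\nu}|F_{\mu\nu}|>4\operatorname{tr}F .\tag{9}$$

Every factorization has the form $A\xi$ with $A^\top A=F$. If it is faithful, testing row $\mu$ on all sign vectors gives $A_{\mu\mu}>\sum_{\nu\ne\mu}|A_{\mu\nu}|$. Then
$$\sum_{\mu,\nu}|F_{\mu\nu}|\le\sum_\mu\Big(\sum_\nu|A_{\mu\nu}|\Big)^2\le4\sum_\mu A_{\mu\mu}^2\le4\operatorname{tr}F,$$
contradicting (9). □

### A.3. Proof of Proposition 2

Let $y$ be a column of $\xi$, and let $C_0=C-yy^\top/N$, which is independent of $y$. By (T3), we may restrict to the event that the spectrum of $C_0$ lies in $[x_0,5]$, for a fixed $x_0>0$.

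Put $G_u=(1-\tau+u^2+\tau C_0)^{-1}$. The identity $x^{-1/2}=\frac2\pi\int_0^\infty(x+u^2)^{-1}du$ and the Sherman–Morrison formula give
$$F^{1/2}y=\frac2\pi\int_0^\infty\frac{G_uy}{1+\tau y^\top G_uy/N}\,du .$$
Given $C_0$, the variable $\tau y^\top G_uy/N$ has mean $\tau\operatorname{tr}G_u/N$ and variance $O(1/N)$. By (T3), it converges in probability to a constant $q(u)\ge0$.

The conditional $L^2$ norm of $(G_uy)_\mu$ is at most $(\tau x_0+u^2)^{-1}$, which is integrable in $u$. Cauchy–Schwarz and dominated convergence then show that $(F^{1/2}y)_\mu-(g(C_0)y)_\mu\to0$ in probability, where
$$g(x)=\frac2\pi\int_0^\infty\frac{du}{(1+q(u))(1-\tau+u^2+\tau x)} .$$
This function is analytic and strictly decreasing on $(0,\infty)$.

Now
$$y_\mu(g(C_0)y)_\mu=g(C_0)_{\mu\mu}+\sum_{\nu\ne\mu}g(C_0)_{\mu\nu}\,y_\mu y_\nu .$$
Apply (T3) to $g$ and $g^2$. The first term tends to $\int g\,d\rho_\alpha$. The coefficients in the sum tend uniformly to zero, and the sum of their squares tends to $\operatorname{Var}_{\rho_\alpha}g>0$. Lindeberg's theorem, applied conditionally on $C_0$, gives the Gaussian limit for one entry.

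For two entries in different columns, remove both columns from $C$. The second removal changes $g(C_0)$ by $O(1)$ in Frobenius norm, since $g$ is Lipschitz on $[x_0,5]$. By exchangeability of the rows, it changes any given row by $o(1)$ in length, in probability. The two approximating sums are then conditionally independent, with the same deterministic limit law. Chebyshev's inequality gives convergence of the empirical distribution. □

## References

Adamczak, R., Litvak, A. E., Pajor, A., & Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the AMS*, 23, 535–561.

Agliari, E., Alemanno, F., Aquaro, M., Barra, A., Durante, F., & Kanter, I. (2024). Hebbian dreaming for small datasets. *Neural Networks*, 173, 106174.

Agliari, E., Luongo, D., & Fachechi, A. (2024). A spectral approach to Hebbian-like neural networks. arXiv:2401.16114.

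Alemanno, F., et al. (2023). Supervised Hebbian learning. *Europhysics Letters*, 141, 11001.

Bai, Z. D., & Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, 21, 1275–1294.

Barra, A., Durante, F., Ladiana, A., & Marra Solazzo, M. (2026). Do Hopfield networks dream of stored patterns? arXiv:2605.13721.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T., & Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability*, 19(33).

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford Univ. Press.

Brennan, Z., et al. (2023). Orthogonal realizations of random sign patterns and other applications of the SIPP. *Electronic Journal of Linear Algebra*, 39, 434–459.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214, 547–563.

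Curtis, B. A., & Shader, B. L. (2020). Sign patterns of orthogonal matrices and the strong inner product property. *Linear Algebra and its Applications*, 592, 228–259.

Fachechi, A., Agliari, E., & Barra, A. (2019). Dreaming neural networks: forgetting spurious memories and reinforcing pure ones. *Neural Networks*, 112, 24–40.

Fan, K., & Hoffman, A. J. (1955). Some metric inequalities in the space of matrices. *Proceedings of the AMS*, 6, 111–116.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64, 85–96.

Litvak, A. E., Pajor, A., Rudelson, M., & Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195, 491–523.

Löwdin, P.-O. (1950). On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals. *Journal of Chemical Physics*, 18, 365–375.

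Lyubarskii, Y., & Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56, 3491–3501.

Marinari, E., Rossi, S., & Zamponi, F. (2026). Dreaming improves memorization in a Hopfield model with bounded synaptic strength. arXiv:2603.09384.

Paley, R. E. A. C. (1933). On orthogonal matrices. *Journal of Mathematics and Physics*, 12, 311–320.

Smirnov, G., & Vershynin, R. Discrepancy and Fisher information. Preprint.

Spencer, J. (1985). Six standard deviations suffice. *Transactions of the AMS*, 289, 679–706.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Mathematica*, 159, 99–149.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge Univ. Press.
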